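# What Latent Polynomial Causal Models Can Rule Out: Sharp Thresholds for Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for latent causal models describes the models that match the data in every environment. We ask which data can be matched at all. For the latent polynomial causal models of Liu et al. (2024a), with $\ell$ latent variables, Gaussian noise and a mixing function shared by $m$ environments, we determine the worst-case KL error in fitting $m$ *arbitrary* distributions. For large $m$ it has order $\min\{\log m,(\log m)^2/\ell\}$. With fixed noise variances and $\log m=o(\ell)$, it is asymptotic to $(\log m)^2/(4\ell)$. A chain attains both bounds. The models are therefore universal exactly when $m=e^{o(\sqrt\ell)}$, far beyond the $2\ell+1$ environments used for identification. We also locate the source of this flexibility. For fixed $m\ge3$, a sequence of graphs is universal exactly when its depth diverges. For any fixed polynomial degree $d\ge2$, universality holds exactly when $m=o(\log\ell)$.

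## 1 Introduction

Causal representation learning explains low-level observations by a few latent variables and the causal relations among them. One distribution does not determine such an explanation, so much of the theory uses several environments. The causal influences change between environments, while the map from latent to observed variables does not. Liu et al. (2022) developed this idea for linear Gaussian models. Liu et al. (2024a) extended it to polynomial mechanisms and five noise families, and stated an identifiability theorem for $2\ell+1$ environments. They chose polynomials partly for their approximation power.

This choice raises a question that comes before identifiability: **what does a latent polynomial causal model rule out?** A nonlinear mixing function can fit any one distribution. With several environments the model looks restrictive, since all their differences must come from latent equations with additive noise. If it is restrictive, a good fit is evidence of latent causal structure. If it fits everything, a good fit is no such evidence.

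We answer the question in terms of three resources. 1) The number of latent variables sets a threshold of $e^{\Theta(\sqrt\ell)}$ environments, below which all data can be fitted with vanishing error. With $2\ell+1$ environments, the excess log-loss of the whole observation vector is at most $(1+o(1))(\log\ell)^2/(4\ell)$, and the fitted model can satisfy all the identifiability assumptions of Liu et al. (2024a). 2) For a fixed number of environments, universality depends only on the depth of the graph. Additional nodes and edges cannot replace a long directed path. 3) Bounding the degree lowers the threshold to $\Theta(\log\ell)$ environments. As an application, we show that an edge-penalized likelihood selects a very sparse graph whatever the true graph is.

## 2 Related Work

We know of no earlier approximation rates for latent causal models across environments. Three lines of work are close to ours.

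**The change of causal influences.** Identifiability has been studied for general additive noise models (Liu et al., 2024b; Ng et al., 2025), and with logarithmically many environments under linear mixing (Lee et al., 2026). These results assume that the data follow the model. Buchholz et al. (2023) observe that restricting the mixing function to a dense class, such as polynomials, leaves approximate spurious solutions. Our data need not follow any causal model.

**Universal approximation.** Identifiable models with approximation guarantees include conditional energy-based models (Khemakhem et al., 2020) and models with mixture priors (Kivva et al., 2022). Neither confines the environment to latent additive noise equations. Draxler et al. (2024) show that volume-preserving flows are not universal for a single distribution. Here the map from noise to latent variables preserves volume, but the mixing function is free, so obstructions arise only between environments.

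**Gaussian channels.** Reeves and Pfister (2025) analyze diffusion sampling through information identities. Aghapour et al. (2026) bound its discretization error by squared entropy over the number of steps, up to endpoint factors. Those are upper bounds for one target with vector-valued steps. We need scalar steps, one invertible map for all targets, and matching lower bounds. The scale $\sqrt\ell$ is that of the square-root law of covert communication (Bash et al., 2013; Wang et al., 2016). Theorem 3.2(a) adapts the maximum-entropy converse from that field, where the variance of the noise log-density also appears (Bouette et al., 2025).

## 3 Universal Approximation with Varying Polynomial Causal Models

Section 3.1 defines the models and their error. Section 3.2 determines the error when the degree is unrestricted. Section 3.3 restricts the depth and the degree.

### 3.1 The Models and Their Approximation Error

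Let $G$ be a directed acyclic graph (DAG) on $\ell\ge2$ nodes. Its *depth* $D$ is the number of edges in a longest directed path. In each of $m\ge2$ environments $u$, a model on $G$ generates

$$
n_i\sim\mathcal N\big(\alpha_i(u),\sigma_i^2(u)\big),\qquad z_i:=g_i(\mathrm{pa}_i,u)+n_i,\qquad \mathbf x:=\mathbf f(\mathbf z),
$$

where

- the noise variables $n_i$ are independent;
- $g_i(\cdot,u)$ is a polynomial in the parents of $z_i$, with its constant term absorbed in $\alpha_i(u)$;
- $\mathbf f$ is a smooth diffeomorphism of $\mathbb R^\ell$ that does not depend on $u$.

This is the model of Liu et al. (2024a) with Gaussian latent noise and no observation noise. We write $Q_u$ for the law of $\mathbf z$ and $q_u$ for its density.

*Data* are any distributions $P_1,\dots,P_m$ on $\mathbb R^\ell$ whose densities $p_u$ are bounded by a continuous integrable function. This includes all continuous densities and all bounded densities with compact support. Define

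$$
\mathcal E(G,m)=\sup_{\text{data}}\ \inf_{\text{models on }G}\ \max_u\ \mathrm{KL}(P_u\,\|\,\mathbf f_\#Q_u).
$$

We write $\mathcal E^\circ$ when all noise variances equal one, and $\mathcal E_d$ when the mechanisms have degree at most $d$. By rescaling, $\mathcal E^\circ$ covers all variances that do not depend on $u$. All three errors are nondecreasing in $m$. A sequence of model classes is *universal* if its error tends to zero. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 3.2 Complete Universality Result

**Theorem 3.1.** *If $G$ has depth $D\ge1$, then $\mathcal E(G,m)\le\mathcal E^\circ(G,m)\le\Lambda(m,D)$, where $\Lambda(m,D)$ is the smallest of $\log m$ and the numbers*

$$
\frac{(\log m+\beta^{-2})^2}{4(1-2\beta)^3D}+\frac{42}{\beta^3D},\qquad 0<\beta\le\tfrac14,\quad \log m+\beta^{-2}\le\frac{\beta D}{6}. \tag{1}
$$

*In particular, $\Lambda\le C(\log m)^2/D$. If $m\to\infty$ and $\log m=o(D)$, then $\Lambda\le(1+o(1))(\log m)^2/(4D)$.*

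**Proof sketch.** We reduce an observation to a block label, whose law does not depend on $u$, and a message with at most $m$ values. The first node of a path stores the label and a random codebook. The other nodes transmit the message through weak Gaussian signals, so that each is nearly Gaussian given its predecessors. Finally, we replace this random encoding by a diffeomorphism. See Appendix A.2.

**Theorem 3.2.** *Let $G$ be any DAG on $\ell$ nodes. The following hold even if arbitrary measurable mechanisms are allowed.*

*(a) $\displaystyle \mathcal E^\circ(G,m)\ge\frac{\log^2(m-1)}{4\ell+2\log(m-1)}$.*

*(b) $\mathcal E(G,m)\ge c\min\{\log m,(\log m)^2/\ell\}$ for all $m\ge m_0$, where $m_0$ is an absolute constant.*

**Proof sketch.** The entropy of $\mathbf z$ equals that of the noise. But pooling $K$ environments with disjoint supports raises entropy by $\log K$ in every coordinate system. This gives (a). Changing variances could absorb that gap, so for (b) we add all pairwise mixtures as environments. Once the early nodes distinguish two environments, their mixture forces their later variances to nearly agree. See Appendix A.3.

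The two theorems together give the following.

**Corollary 3.3.** *Suppose $G$ has a directed path through all $\ell$ nodes. For $m\ge m_0$,*

$$
\mathcal E(G,m)\asymp\min\Big\{\log m,\frac{(\log m)^2}{\ell}\Big\}.
$$

*If $m\to\infty$ and $\log m=o(\ell)$, then $\mathcal E^\circ(G,m)\sim(\log m)^2/(4\ell)$. As $\ell\to\infty$, the models are universal if and only if $\log m=o(\sqrt\ell)$.*

Neither the identifiability assumptions, recalled in Appendix A.1, nor the other noise families remove universality.

**Proposition 3.4.** *Fix any data, any $\delta>0$, and a graph $G$ of depth $D\ge1$.*

*(a) KL error at most $\Lambda(m,D)+\delta$ is attained by a model in which every edge is active and every coefficient changes. If $m\ge2\ell+1$ and $G$ is transitively closed, the model can also satisfy assumptions (i)–(iv), with any chosen environment as $\mathbf u=\mathbf 0$.*

*(b) With Gamma, inverse Gamma, inverse Gaussian or Beta noise, total variation (TV) error at most $\sqrt{\Lambda(m,D)/2}+\delta$ is attained.*

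*Conversely, consider models with any noise densities satisfying $\operatorname{Var}[\log p(\mathbf n\mid u)]\le V$.*

*(c) If $\log m\ge8\sqrt V+3$, there are data for which every such model has TV error above $1/25$ in some environment.*

**Proof sketch.** Part (a) follows by a change of coordinates and a small perturbation. For (b), each family has a Gaussian limit. For (c), we construct data whose log-densities cannot all concentrate in one coordinate system. See Appendix A.4.

**Insights.** 1) In the worst case, a chain fits as well as the complete DAG: to the same order in general, and with the same leading constant for fixed variances. 2) Log-concave noise has $V\le\ell$ (Fradelizi et al., 2016). Gamma and Beta noise with shape parameters at least one therefore have the same threshold $e^{\Theta(\sqrt\ell)}$, in TV.

### 3.3 Restricted Depth and Restricted Degree

Theorem 3.1 uses a long path and polynomials of high degree. We now determine how far each is needed.

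**Theorem 3.5.** *Let $m\ge3$, and let $G$ have depth $D$ and any number of nodes. Then*

$$
\mathcal E^\circ(G,m)\ge\frac1{20(D+1)}\qquad\text{and}\qquad\mathcal E(G,m)\ge c_D>0,
$$

*where $c_D$ depends only on $D$. Hence, for fixed $m\ge3$, a sequence of graphs is universal if and only if its depth diverges, and $\mathcal E^\circ$ has exact order $1/(D+1)$.*

**Proof sketch.** If two product Gaussians have a mixture close to a product Gaussian, they are close to each other. One layer of the graph can therefore do little to separate two environments whose mixture is also an environment. See Appendix A.5.

**Theorem 3.6.** *(a) For every $\epsilon>0$ there is $C_\epsilon$ such that the complete DAG on $\ell\ge e^{C_\epsilon m}$ nodes has $\mathcal E_2(G,m)\le\epsilon$.*

*(b) For every DAG on $\ell$ nodes and every $d\ge1$, we have $\mathcal E_d(G,m)\ge c\binom{\ell+d}{d}^{-C/m}$.*

*Hence, for fixed $d\ge2$, complete DAGs are universal as $\ell\to\infty$ if and only if $m=o(\log\ell)$.*

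**Proof sketch.** For (a), nodes with very small noise compute the monomials needed by the construction. For (b), there are doubly exponentially many well-separated data sets, and a count of sign patterns limits how many the model can fit. See Appendix A.6.

**Insights.** With $m=2\ell+1$, part (b) shows that universality requires $d/\ell\to\infty$. In the regime of Liu et al. (2024a), a bound on the degree thus keeps the worst-case error away from zero. Acyclicity, additive noise and shared mixing alone do not.

## 4 Consequences for Learning Polynomial Causal Representations

Latent graphs are commonly selected by combining likelihood with a sparsity penalty. Consider the population score

$$
\frac1m\sum_u\mathrm{KL}(P_u\,\|\,\mathbf f_\#Q_u)+\lambda\cdot\#\{\text{edges of }G\},\qquad0<\lambda\le1,
$$

minimized over graphs and models of unrestricted degree.

**Corollary 4.1.** *If $\ell>\lceil\lambda^{-1/2}\log m\rceil$, then for any data, every model whose score is within $\lambda$ of the infimum has at most $C\lambda^{-1/2}\log m$ edges.*

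**Proof.** Apply Theorem 3.1 to a graph consisting of a path with $\lceil\lambda^{-1/2}\log m\rceil$ edges and isolated nodes. The infimum is at most $C\sqrt\lambda\log m$. Add $\lambda$ and divide by $\lambda$. ∎

For fixed $\lambda$ and $2\ell+1$ environments, the selected graph has $O(\log\ell)$ edges, even if the true graph is complete and its influences are strong. Graph selection by this score must therefore also control the degree or the mixing function.

## 5 Conclusion

Latent polynomial causal models approximate arbitrary multi-environment data up to $e^{\Theta(\sqrt\ell)}$ environments, and up to $\Theta(\log\ell)$ environments at a fixed degree of at least two. These results concern approximate fits and do not contradict exact identifiability theorems.

Our constructions use highly oscillatory mixing functions. The non-leading constants, including $m_0$, are large, so the bounds say little about a handful of latent variables. We have not determined the leading constant for changing variances, the exact rate at fixed degree, or the error under a Lipschitz bound on the mixing function.

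## A Appendix

We write $\gamma$ for the standard normal density, $H$ for discrete entropy and $h$ for differential entropy. We use the standard bound

$$
(1-t)\,\mathrm{KL}(P\|Q)+t\,\mathrm{KL}(P'\|Q)\le\mathrm{KL}\big((1-t)P+tP'\,\|\,Q\big)+H(t,1-t). \tag{2}
$$

### A.1 The Assumptions in Liu et al. (2024a)

Their identifiability theorem, which our proofs do not use, assumes the following.

- (i) The characteristic function of the observation noise vanishes only on a null set.
- (ii) The mixing function is bijective.
- (iii) The natural parameter vectors of the noise in some $2\ell+1$ environments are affinely independent.
- (iv) All polynomial coefficients vanish at $\mathbf u=\mathbf 0$.

Our models always satisfy (i) and (ii).

### A.2 The Proof of Theorem 3.1

We need two lemmas. The first combines random coding in the manner of Gallager (1965) with a discrete analogue of the identity of Duncan (1970).

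Identify $[m]$ with distinct nonzero vectors of a vector space over $\mathbb F_2$ with at most $2m$ elements. For independent uniform vectors $a_1,\dots,a_D$, put $\xi_k(j)=(-1)^{\langle a_k,j\rangle}$. The codewords $\xi(j)\in\{\pm1\}^D$ are uniform and pairwise independent, and the codebook $\xi$ takes at most $(2m)^D$ values.

Let the message $J$ have law $w$ on $[m]$, and let the $N_k$ be standard normal. These variables are independent of each other and of $\xi$. Set

$$
Y_k=\tau_k\big(\sqrt{s_k}\,\xi_k(J)+N_k\big),\qquad F_k=\mathbb E[Y_k\mid Y_{<k},\xi].
$$

Let $\varphi_j$ denote the density of $Y$, or of an initial segment of $Y$, given $\xi$ and $J=j$.

**Lemma A.1.** *There are $s_k\in[0,\frac14]$ and $\tau_k^2\in[\frac78,1]$, depending only on $m$ and $D$, such that for every $w$,*

$$
\mathcal L(w):=\mathbb E\log\frac{\sum_j\varphi_j(Y)}{\prod_k\gamma(Y_k-F_k)}-H(w)\le\Lambda(m,D).
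$$

**Proof.** The choice $s_k=0$, $\tau_k=1$ gives $\mathcal L\le\log m$. It remains to attain (1) for an admissible $\beta$. We will keep $s_k\le\beta$. Define

$$
v_k=\mathbb E\operatorname{Var}(\xi_k(J)\mid Y_{<k},\xi),\qquad\rho_k=\mathbb E\log\frac{\sum_j\varphi_j(Y_{\le k})}{\varphi_J(Y_{\le k})}.
$$

Since $\mathbb E(Y_k-F_k)^2=\tau_k^2(1+s_kv_k)$,

$$
\mathcal L=\rho_D+\tfrac12\sum_k\big(\tau_k^2-1-\log\tau_k^2+\tau_k^2s_kv_k\big)-H(w).
$$

*The entropy term.* Let $S\in\{\pm1\}$ have mean $\theta$, and let $O=\sqrt sS+N$. The magnitude $|O|$ is independent of $S$. Given $|O|$, the sign of $O$ is the output of a binary symmetric channel with correlation $t=\tanh(\sqrt s|O|)$. Thus

$$
I(S;O)=\mathbb E[\Psi(t)-\Psi(\theta t)],\qquad\Psi(t)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}.
$$

We have $\Psi(\theta t)\le\theta^2\Psi(t)$. At $\theta=0$ the information equals $\mathbb E[W-\log\cosh W]$ with $W\sim\mathcal N(s,s)$. Using $\log\cosh W\le W^2/2$, we get $I(S;O)\ge(1-\theta^2)(s/2-s^2/4)$.

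The chain rule now gives $H(w)\ge I(J;Y\mid\xi)\ge\sum_kv_k(s_k/2-s_k^2/4)$. Therefore

$$
\mathcal L\le\rho_D+\sum_k\Big[\tfrac12(\tau_k^2-1-\log\tau_k^2)+\tfrac12s_kv_k\big(\tau_k^2-1+\tfrac{s_k}2\big)\Big]. \tag{3}
$$

If $\tau_k^2=1-s_k/2$, the $k$th summand is at most $s_k^2/(16(1-s_k/2))$. If $\tau_k=1$, it equals $s_k^2v_k/4$.

*The remaining uncertainty.* Draw $\hat J$ with probabilities proportional to $\varphi_j(Y_{<k})$. The column $\xi_k$ is independent of $(J,\hat J)$. Using $\xi_k(\hat J)$ as an estimator, and $1-p\le-\log p$, we obtain

$$
v_k\le2\Pr(\hat J\ne J)\le2\rho_{k-1}.
$$

Put $W_i=s_i+\sqrt{s_i}N_i$. Given $J$, $\xi(J)$ and $Y$, each ratio $\varphi_j(Y_{\le k})/\varphi_J(Y_{\le k})$ with $j\ne J$ has mean $\prod_{i\le k}e^{-W_i}\cosh W_i$. This is at most $\prod_{i\le k}e^{W_i^2/2-W_i}$. With $\omega=(1-2\beta)/2\ge\frac14$, a Gaussian integral gives

$$
\log\mathbb Ee^{\beta(W_i^2/2-W_i)}=-\tfrac12\log(1-\beta s_i)+\frac{\beta s_i(\beta-2+s_i)}{2(1-\beta s_i)}\le-\beta\omega s_i.
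$$

Jensen's inequality and $\log(1+x)\le x^\beta/\beta$ yield

$$
\rho_k\le\beta^{-1}\exp\Big(\beta\log m-\beta\omega\sum_{i\le k}s_i\Big). \tag{4}
$$

*The schedule.* Let $D_2=\lfloor\beta D\rfloor$ and $D_1=D-D_2$. For $k\le D_1$, take

$$
s_k=\frac{\log m+\beta^{-2}}{\omega D_1}\le\beta,\qquad\tau_k^2=1-\frac{s_k}2.
$$

Since $(1-\beta)(1-\beta/2)\ge1-2\beta$, these summands of (3) total at most the first term of (1). By (4), $\rho_{D_1}\le\beta^{-1}e^{-1/\beta}\le1$.

Let $n=D_2+\lceil8/\beta^2\rceil\ge\beta D$. For $1\le i\le D_2$, take $\tau_{D_1+i}=1$ and $s_{D_1+i}=8/(\beta(n-i))\le\beta$. Then (4) gives $\rho_{D_1+i}\le(1-i/n)^2$. Since $n-i\ge128$, each of these summands is at most

$$
\frac{32}{\beta^2n^2}\Big(1+\frac1{n-i}\Big)^2\le\frac{33}{\beta^2n^2}.
$$

Also $\rho_D\le9/(\beta^2n)$. Together these contribute at most $42/(\beta^2n)\le42/(\beta^3D)$. ∎

The second lemma replaces a random encoder by a diffeomorphism. It uses two published facts, for $\ell\ge2$.

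- Any two smooth positive probability densities on $\mathbb R^\ell$ are related by a smooth diffeomorphism (Greene and Shiohama, 1979).
- Every coupling of two uniform distributions on $[0,1]^\ell$ is a weak limit of couplings given by smooth volume-preserving diffeomorphisms of the cube (Brenier and Gangbo, 2003).

**Lemma A.2.** *Let $r,p_1,\dots,p_m$ be densities whose ratios to a smooth positive density $r_0$ are bounded above and away from zero. Let $\kappa(z\mid x)$ be a bounded conditional density such that $\nu=\int\kappa(\cdot\mid x)r(x)\,dx$ has all moments. Let $q_u$ be densities with $\log q_u$ polynomial. For every $\delta>0$ there is a diffeomorphism $\mathbf f$ such that, for all $u$,*

$$
\mathrm{KL}(P_u\|\mathbf f_\#Q_u)\le\mathrm{KL}(P_u\|r)+\mathbb E_u\log\frac{\nu(Z)}{q_u(Z)}+\delta. \tag{5}
$$

*Here $X\sim P_u$ and $Z\sim\kappa(\cdot\mid X)$. Moreover, $\mathbf f^{-1}(X)$ has all moments.*

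**Proof.** Suppose first that $r$ and $\nu$ are smooth and positive. By the two facts, there are diffeomorphisms $T_n$ carrying $r$ to $\nu$ whose couplings converge weakly to $r(x)\kappa(z\mid x)$. For $\mathbf f=T_n^{-1}$, a change of variables gives

$$
\mathrm{KL}(P_u\|\mathbf f_\#Q_u)=\mathrm{KL}(P_u\|r)+\int\frac{p_u}{r}(x)\,\log\frac{\nu}{q_u}(T_nx)\,r(x)\,dx.
$$

The function $p_u/r$ is bounded. The function $\log(\nu/q_u)$ lies in $L^1(\nu)$, because $\nu$ is bounded and has all moments. Approximate the second function in $L^1(\nu)$, and then the first in $L^1(r)$, by bounded continuous functions. The marginals are fixed, so these approximations are uniform in $n$. Hence the integral converges to the expectation in (5). The moment claim follows because $T_n(X)$ has density at most a constant times $\nu$.

For general $r$, mollify $r/r_0$ and renormalize. The resulting $r_t,\nu_t$ converge almost everywhere to $r,\nu$ and stay within constant factors of them, so the right side of (5) converges.

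For general $\nu$, add independent $\mathcal N(0,tI)$ noise to $Z$. The new densities $\nu_t$ are smooth, positive and uniformly bounded, and they converge almost everywhere to $\nu$ as $t\to0$. The law of $Z$ in each environment converges in TV and in all moments. Truncating the logarithm from below shows that the limit superior of $\mathbb E_u\log\nu_t$ is at most $\mathbb E_u\log\nu$. ∎

We prove the theorem in three steps. Step I reduces the data to a message, Step II encodes the message, and Step III makes the mechanisms polynomial along a path.

**Step I.** Choose a smooth positive density $r_0$ with all $p_u/r_0$ bounded. By (2), it suffices to treat $(1-t)p_u+tr_0$ and let $t\to0$. We may therefore assume that these ratios are also bounded away from zero.

Let $\bar p=\frac1m\sum_up_u$ and $L_u=p_u/\bar p$. Partition $\mathbb R^\ell$ into cells $A_s$ according to the vector $(\lfloor L_u/\delta\rfloor)_u$, ignoring null cells. Since $\sum_uL_u=m$, the number of cells is at most

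$$
N=\big(e(1+1/\delta)\big)^m.
$$

Under $\bar P(\cdot\mid A_s)$, the variance of $L_u$ is at most $\delta$ times its mean. Bounding KL by $\chi^2$ gives

$$
\sum_sP_u(A_s)\,\mathrm{KL}\big(P_u(\cdot\mid A_s)\,\|\,\bar P(\cdot\mid A_s)\big)\le\delta. \tag{6}
$$

Next we use a classical extreme-point argument (cf. Winkler, 1988). The polytope

$$
\Big\{\zeta\ge0:\ \sum_s\zeta(s)P_u(A_s)=1\text{ for all }u\Big\}
$$

is bounded and contains $\mathbf 1$. Its vertices have at most $m$ nonzero entries. Write $\mathbf 1=\sum_b\pi_b\zeta_b$ as a convex combination of at most $N$ vertices, with all $\pi_b>0$.

By Lyapunov's convexity theorem, each $A_s$ splits into pieces $A_{s,b}$ with $P_u(A_{s,b})=\pi_b\zeta_b(s)P_u(A_s)$ for all $u$. Let $B(x)$ be the index $b$ of the piece containing $x$. Block $b$ has $K_b\le m$ non-null pieces, which we number by $J(x)\in[K_b]$.

Then $P_u(B=b)=\pi_b$ for every $u$. The splitting proportions do not depend on $u$, so by the chain rule (6) also holds for the refined partition. Let $w_{u,b}$ be the law of $J$ given $B=b$ under $P_u$, and put

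$$
r=\sum_{b,j}\frac{\pi_b}{K_b}\,\bar p(\cdot\mid B=b,J=j).
$$

The chain rule gives

$$
\mathrm{KL}(P_u\|r)\le\delta+\sum_b\pi_b\big(\log K_b-H(w_{u,b})\big). \tag{7}
$$

**Step II.** Partition $\mathbb R$ into intervals $I_{b,\xi}$ of standard normal probability $\pi_b\Pr(\xi)$. Given $x$, draw a codebook $\xi$, and draw $Y_0$ from $\gamma$ conditioned on $I_{B(x),\xi}$. Generate $Y_1,\dots,Y_D$ from the message $J(x)$ as in Lemma A.1.

This encoder does not depend on $u$. In every environment, $Y_0$ is standard normal and determines $(B,\xi)$. Under $r$, the output density satisfies

$$
\nu(y)\le\gamma(y_0)\,K_b^{-1}\sum_{j\le m}\varphi_j(y_1,\dots,y_D)\qquad\text{for }y_0\in I_{b,\xi}.
$$

Let $F_k^u=\mathbb E_u[Y_k\mid Y_0,\dots,Y_{k-1}]$ and $q_u(y)=\gamma(y_0)\prod_{k\ge1}\gamma(y_k-F_k^u)$. By (7) and Lemma A.1,

$$
\mathrm{KL}(P_u\|r)+\mathbb E_u\log\frac{\nu(Y)}{q_u(Y)}\le\delta+\sum_b\pi_b\mathcal L(w_{u,b})\le\delta+\Lambda. \tag{8}
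$$

The mechanisms enter the left side only through $\frac12\sum_k\mathbb E_u(Y_k-F_k^u)^2$. It is therefore enough to approximate these residuals in $L^2$.

**Step III.** Each $F_k^u$ is bounded by $\frac12$. For a sufficiently fine finite quantizer $y\mapsto[y]$, martingale convergence makes it arbitrarily close in $L^2$ to a function $\tilde F_k^u([Y_0],\dots,[Y_{k-1}])$ with the same bound.

Fix a large $R$, and assign distinct multiples of $2R$ to the quantized strings of each length. Put $\mathrm{dec}_0(z)=[z]$, and define recursively:

- $\chi_k(z)$ is the multiple assigned to the string $\mathrm{dec}_{k-1}(z)$;
- $\mathrm{dec}_k(z)$ finds the multiple $a$ nearest to $z$ among those assigned to strings of length $k$, and returns that string followed by $[z-a]$.

Set $Z_0=Y_0$ and $Z_k=Y_k+\chi_k(Z_{k-1})$. The map $Y\mapsto Z$ is a bijection that preserves Lebesgue measure, so $\mathbb E_u\log\nu$ is unchanged. If $\max_k|Y_k|<R$, then $\mathrm{dec}_k(Z_k)=([Y_0],\dots,[Y_k])$ for every $k$.

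For large $R$, the bounded one-parent mechanism $\chi_k+\tilde F_k^u\circ\mathrm{dec}_{k-1}$ therefore has residual arbitrarily close to $Y_k-F_k^u$ in $L^2$. The variable $Z_{k-1}$ has sub-Gaussian tails, so polynomials are dense in $L^2$ of its law. We may thus replace this mechanism by a polynomial.

Place $Z_0,\dots,Z_D$ along a longest path of $G$. Make all other nodes independent standard normal, in both the encoder and the model. Lemma A.2 and (8) now give $\mathcal E^\circ\le\Lambda$.

Finally, $\beta=\frac14$ gives $\Lambda\le C(\log m)^2/D$ when it is admissible. Otherwise $D\le C\log m$, and $\Lambda\le\log m$ suffices. For the asymptotic claim, fix $\beta$, pass to the limit, and then let $\beta\to0$. ∎

### A.3 The Proof of Theorem 3.2

**Lemma A.3.** *Let $\Gamma$ be a nondegenerate Gaussian on $\mathbb R^k$. If $\epsilon=\mathrm{KL}(R\|\Gamma)$ is finite, then $t=h(R)-h(\Gamma)$ is finite, and*

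$$
\epsilon\ge\frac{t^2}{k+|t|},\qquad|t|\le\sqrt{k\epsilon}+\epsilon.
$$

**Proof.** Standardize $\Gamma$. Finite KL implies finite second moment and finite entropy. Gaussians maximize entropy for a given second moment, so the second moment of $R$ is at least $ke^{2t/k}$. Hence $\epsilon\ge k\psi(t/k)$, where $\psi(x)=\frac12(e^{2x}-1-2x)$.

For $x\ge0$ we have $\psi(x)\ge\psi(-x)\ge x^2/(1+x)$, the last inequality being equivalent to $\tanh x\le x$. Both claims follow. ∎

Let $U_1,\dots,U_K$ be uniform on disjoint unit cubes, and let $U_0$ be their average. Given a model, let $\mu_a$ be the law of $\mathbf f^{-1}(X)$ for $X\sim U_a$. Then $\mu_1,\dots,\mu_K$ are mutually singular, and $\mu_0$ is their average. Let $\epsilon<\infty$ be the model's largest KL error.

**Part (a).** Use the environments $U_0,\dots,U_K$ with $K=m-1$. The map from $\mathbf z$ to its residuals is triangular and preserves Lebesgue measure. It therefore preserves both entropy and KL.

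We have $h(\mu_0)-\frac1K\sum_jh(\mu_j)=\log K$. So some $h(\mu_a)$ differs from the standard Gaussian entropy by at least $\frac12\log K$. Apply Lemma A.3 with $k=\ell$. ∎

**Part (b).** Let $K=\lfloor\sqrt m\rfloor\ge4$. Use the environments $\frac12(U_a+U_b)$ for $0\le a\le b\le K$, of which there are at most $m$. Write $\mu_{ab}=\frac12(\mu_a+\mu_b)$, and abbreviate $aa$ to $a$. Number the nodes in causal order.

**Step I.** Let $h_k^{ab}(z_{<k})$ be the entropy of $\mu_{ab}(dz_k\mid z_{<k})$. Let the constant $c_k^{ab}$ be the entropy of the $k$th noise variable in that environment. The chain rule for KL, Lemma A.3 and Cauchy–Schwarz give

$$
\sum_k\mathbb E_{ab}|h_k^{ab}-c_k^{ab}|\le\Delta:=\sqrt{\ell\epsilon}+\epsilon. \tag{9}
$$

For $a\ne b$, generate $\mu_{ab}$ by tossing a fair coin, and let $\theta_k$ be the posterior probability of $a$ given $Z_{<k}$. Then

$$
h_k^{ab}=\theta_kh_k^a+(1-\theta_k)h_k^b+i_k.
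$$

Here $i_k\ge0$ is the conditional information that $Z_k$ carries about the coin, so $\sum_k\mathbb E_{ab}i_k\le\log2$. Applying (9) to $a$, $b$ and $ab$ yields

$$
\sum_k\mathbb E_{ab}\big|\theta_kc_k^a+(1-\theta_k)c_k^b-c_k^{ab}\big|\le2\Delta+\log2.
$$

Let $\mathrm{TV}_k(a,b)$ be the TV distance between the laws of $Z_{\le k}$ under $\mu_a$ and $\mu_b$. It is nondecreasing in $k$. We have $\mathbb E\theta_k=\frac12$ and $\mathbb E|\theta_k-\frac12|=\frac12\mathrm{TV}_{k-1}(a,b)$. Since $\mathbb E|W-\mathbb EW|\le2\mathbb E|W-x|$ for every constant $x$,

$$
\sum_k|c_k^a-c_k^b|\,\mathrm{TV}_{k-1}(a,b)\le\Delta':=8\Delta+4\log2. \tag{10}
$$

**Step II.** Let $k_0$ be the first index at which some $j_0$ has $\mathrm{TV}_{k_0}(j_0,0)\ge\frac12$. It exists because $\mathrm{TV}_\ell(j,0)=1-1/K$.

Every $j$ satisfies $\mathrm{TV}_{k_0}(j,0)\ge\frac14$ or $\mathrm{TV}_{k_0}(j,j_0)\ge\frac14$. In the first case, apply (10) to $(j,0)$. In the second, apply it to $(j,j_0)$ and $(j_0,0)$. Either way,

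$$
\sum_{k>k_0}|c_k^j-c_k^0|\le6\Delta'. \tag{11}
$$

**Step III.** Let $J$ be uniform on $[K]$ and $Z\sim\mu_J$. The quantities

$$
I_k=I(J;Z_k\mid Z_{<k})=\mathbb E_0h_k^0-\frac1K\sum_j\mathbb E_jh_k^j
$$

sum to $\log K$. We bound them in three ranges.

- *After $k_0$.* By (9) and (11), $\sum_{k>k_0}I_k\le2\Delta+6\Delta'$.
- *Before $k_0$.* The likelihood ratio $L$ of $Z_{<k_0}$ under $\mu_j$ against $\mu_0$ is at most $K$, so $L\log L\le(L-1)_+(1+\log K)$. Minimality of $k_0$ gives $\sum_{k<k_0}I_k\le\frac12(1+\log K)$.
- *At $k_0$.* By (2), $\mathrm{KL}(\mu_0\|Q_{0j})+\mathrm{KL}(\mu_j\|Q_{0j})\le2(\epsilon+\log2)$. For $a\in\{0,j\}$, Lemma A.3 and $\sqrt x\le\frac14+x$ give $|\mathbb E_ah_{k_0}^a-c_{k_0}^{0j}|\le\frac14+2\,\mathrm{KL}(\mu_a\|Q_{0j})$. Hence $I_{k_0}\le4\epsilon+4$.

Adding the three bounds gives $\log K\le108(\sqrt{\ell\epsilon}+\epsilon)+44$. The claim follows once $\log K\ge88$. ∎

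### A.4 The Proof of Proposition 3.4

**Part (a).** Take the model constructed for Theorem 3.1. Since $\mathbf f^{-1}(X)$ has all moments, its error is continuous in the finitely many coefficients and noise parameters. Active edges, changing coefficients and, when $m\ge2\ell+1$, assumption (iii) are open and dense conditions. A small perturbation achieves them.

If $G$ is transitively closed, first substitute $z_i'=z_i-g_i(\mathrm{pa}_i,u_0)$ for the chosen environment $u_0$, and absorb this polynomial automorphism into $\mathbf f$. This is the substitution behind Corollary 3.2 of Liu et al. (2024a). The new mechanisms are polynomials in ancestors, hence in parents, and they vanish at $u_0$. Now perturb only the noise parameters and the coefficients in the other environments.

**Part (b).** By Pinsker's inequality, the unit-variance Gaussian models attain the stated TV error. Proceed in causal order. After the earlier coordinates have been transformed, the equation for $z_i$ is a polynomial without constant term plus $\mathcal N(\alpha_u,1)$ noise, for some constants $\alpha_u$. Replace $z_i$ by $z_i+M$.

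Consider the Gamma, inverse Gamma and inverse Gaussian laws with mean $M+\alpha_u$ and variance one, and the Beta law on $[0,2M]$ with these moments. As $M\to\infty$, their centered densities converge pointwise to $\gamma$. By Scheffé's lemma, their TV distance to $\mathcal N(M+\alpha_u,1)$ tends to zero. Replace the noise accordingly, and in the Beta case divide the coordinate by $2M$. The coordinate changes are absorbed into $\mathbf f$, and the $\ell$ arbitrarily small TV errors add.

**Part (c).** In the notation of Appendix A.3, take $K=m$ and the environments $\frac12(U_0+U_j)$. Suppose $\mathrm{TV}(\mu_{0j},Q_j)\le\epsilon=\frac1{25}$ for all $j$.

Under $Q_j$, the variable $\log q_j(Z)$ has the law of the noise log-density. Let $c_j$ be its mean. By Chebyshev's inequality, $|\log q_j-c_j|>4\sqrt V$ has $\mu_{0j}$-probability at most $\frac1{16}+\epsilon$. The event $|\log(\mu_{0j}/q_j)|>\log2$ has $\mu_{0j}$-probability at most $3\epsilon$. Hence

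$$
|\log\mu_{0j}(Z)-c_j|\le4\sqrt V+\log2
$$

holds with probability at least $0.555$ under each of $\mu_0$ and $\mu_j$.

Let $M$ be a median of $\log\mu_0(Z)$ under $\mu_0$. Outside the support of $\mu_j$, whose $\mu_0$-mass is $1/m<0.05$, we have $\mu_{0j}=\mu_0/2$. It follows that $c_j\le M+4\sqrt V$.

On the support of $\mu_j$ we have $\mu_{0j}=\frac{m+1}2\mu_0$. So, with $\mu_j$-probability above one half,

$$
\log\mu_0(Z)\le M+8\sqrt V+2\log2-\log(m+1)<M.
$$

Averaging over $j$ contradicts the choice of $M$. ∎

### A.5 The Proof of Theorem 3.5

Use the environments $U_0,U_1,U_2$ of Appendix A.3, with $K=2$. Group the nodes into $D+1$ layers by the length of the longest path ending at them. Let $S$ be the fair coin that chooses between $\mu_1$ and $\mu_2$.

Fix a layer and condition on the earlier ones. Let $\theta$ be the posterior probability that $S=1$. The conditional data laws satisfy $R_0=\theta R_1+(1-\theta)R_2$. The conditional model laws $\Gamma_0,\Gamma_1,\Gamma_2$ are product Gaussians. Put $\epsilon_a=\mathrm{KL}(R_a\|\Gamma_a)$.

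**Unit variances.** Split the layer into its coordinate $Z'$ along the difference of the means of $\Gamma_1$ and $\Gamma_2$, and the orthogonal part $Z''$. If the means agree, use any direction. Both Gaussians give the same law to $Z''$ given $Z'$, so

$$
I(S;Z''\mid Z')\le\theta\epsilon_1+(1-\theta)\epsilon_2.
$$

All three Gaussians give $Z'$ variance one. With $\phi(x)=\sqrt x+x$, Lemma A.3 gives

$$
I(S;Z')\le\phi(\epsilon_0)+\theta\phi(\epsilon_1)+(1-\theta)\phi(\epsilon_2).
$$

Average over the earlier layers and sum over all layers. Since $Z$ determines $S$,

$$
\log2\le3\epsilon+2\sqrt{(D+1)\epsilon}.
$$

This fails if $\epsilon\le1/(20(D+1))$.

**Changing variances.** We first prove a claim. For product Gaussians of arbitrary dimension, if $\theta\to\frac12$ and $\mathrm{TV}(\theta\Gamma_1+(1-\theta)\Gamma_2,\Gamma_0)\to0$, then $\mathrm{TV}(\Gamma_1,\Gamma_2)\to0$.

We may take $\theta=\frac12$. In dimension one, standardize $\Gamma_0$. Then $\Gamma_1$ and $\Gamma_2$ are tight, and their subsequential limits are possibly degenerate Gaussians whose average is standard normal. Finite Gaussian mixtures are identifiable, so both limits are standard normal. This proves the claim in dimension one.

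In general, let $b_i$ be minus the logarithm of the Hellinger affinity between the $i$th marginals of $\Gamma_1$ and $\Gamma_2$. The one-dimensional case gives $\max_ib_i\to0$, and it suffices to show $\sum_ib_i\to0$. Otherwise, along a subsequence, the coordinates split into two groups whose sums of $b_i$ are both bounded away from zero. There are then events $E,E'$, one depending on each group, to which $\Gamma_1$ gives more probability than $\Gamma_2$ by a fixed $\eta>0$. Their covariance is at least $\eta^2/4$ under the mixture and zero under $\Gamma_0$. This contradiction proves the claim.

Now suppose models of depth at most $D$ have errors tending to zero. We show by induction that the laws of the first $k$ layers under $\mu_1$ and $\mu_2$ have TV distance tending to zero. If this holds for the earlier layers, then $\theta\to\frac12$ and $\epsilon_0,\epsilon_1,\epsilon_2\to0$ in $\mu_0$-probability. Pinsker's inequality and the claim give $\mathrm{TV}(R_1,R_2)\to0$ in probability, which completes the induction. After $D+1$ layers, this contradicts the mutual singularity of $\mu_1$ and $\mu_2$.

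The remaining assertions follow from Theorem 3.1. ∎

### A.6 The Proof of Theorem 3.6

**Part (a).** Run Steps I and II of Appendix A.2 with $\delta=\epsilon/10$ and $D=\lceil C(\log m)^2/\delta\rceil$, so that $\Lambda\le\delta$. We first count the monomials needed to approximate the functions $F_k^u$.

The bounds on $s_k$ and $\tau_k$ show that, in every environment, the density of $Y$ is at most $2^D$ times that of $\Gamma=\mathcal N(0,1)\otimes\mathcal N(0,2)^{\otimes D}$. Each $F_k^u$ is a conditional mean. So approximating it with squared $L^2(\Gamma)$ error at most $\eta=\delta2^{-D}/D$, for every $k$, raises (8) by at most $\delta$.

As a function of $y_0$, $F_k^u$ is constant on each of at most $N'=N(2m)^D$ intervals. For $1\le i<k$,

$$
|\partial_iF_k^u|=\frac{\tau_k\sqrt{s_ks_i}}{\tau_i}\,\big|\operatorname{Cov}_u(\xi_k(J),\xi_i(J)\mid Y_0,\dots,Y_{k-1})\big|\le1.
$$

Average $F_k^u$ over $[y_0-t,y_0+t]$ with $t=\eta/(4N')$. This costs squared error at most $\eta/4$ and gives a function $F$ with $|\partial_0F|\le1/(2t)$.

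In the Hermite expansion of $F$ under $\Gamma$, the terms of degree above $d_i$ in $y_i$ have squared norm at most $2\|\partial_iF\|^2/d_i$. Truncate at $d_0=\lceil4/(\eta t^2)\rceil$ and at $d_i=\lceil16D/\eta\rceil$ for $i\ge1$. This costs squared error at most $\eta/4$, so the total squared error is at most $\eta$. The number of available monomials is

$$
\prod_i(d_i+1)\le(N')^2e^{O_\delta(D^2)}\le e^{C_\epsilon m},
$$

because $D^2=O_\delta(\log^4m)$.

Give each monomial of degree at least two its own node, equal to the product of two earlier nodes plus $\mathcal N(0,\sigma^2)$ noise. Place it after the last $Y_i$ that it involves and before $Y_{i+1}$. Use these same equations in the encoder and in every environment, so that their densities cancel in $\nu/q_u$.

The mechanism of $Y_k$ is now affine in the earlier nodes. As $\sigma\to0$, it converges in $L^2$ to the chosen polynomial. Add independent nodes to reach $\ell$, and apply Lemma A.2.

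**Part (b).** Index the environments by $0,\dots,n$, where $n=m-1$, and fix an integer $b\ge16$. Put $t=1/(800b)$, and suppose that $\mathcal E_d(G,m)<t^2$. We will bound $b$ from above.

**Step I: many data sets.** A Hamming ball of radius $n/2$ in $[b]^n$ has at most $2^nb^{n/2}$ points. So there is a code in $[b]^n$ with at least $(b/4)^{n/2}$ words and pairwise distances above $n/2$. Form $v\ge\frac13(b/4)^{n/2}$ disjoint pairs of codewords.

By the Varshamov–Gilbert bound, there are $M=\lceil e^{v/8}\rceil$ sets $S$, each containing one word from every pair, whose uniform laws are at pairwise TV distance at least $\frac14$.

For each $S$, let $P_0$ be uniform on disjoint unit cubes labeled $(a,\pm)$, $a\in S$. Let $p_u/p_0=1\pm a_u/b$ on the cube $(a,\pm)$, and let $p_u=0$ outside the cubes. By Pinsker's inequality, some model fits these data with TV error at most $t$.

**Step II: each model gives a classifier.** Let $\mu_u$ be the data density in latent coordinates, and let $L_u=\mu_u/\mu_0\le2$. Then

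$$
\int_{\mu_0>0}q_0\,\Big|\frac{q_u}{q_0}-L_u\Big|\le\|q_u-\mu_u\|_1+2\|q_0-\mu_0\|_1\le6t.
$$

Given $z$, round each $b\,|q_u(z)/q_0(z)-1|$ to the nearest element of $[b]$, and output the codeword nearest to the resulting vector.

On $\{\mu_0>0\}$, a given rounded coordinate differs from the cube's label with $Q_0$-probability at most $12bt$. By Markov's inequality, the output is wrong there with probability at most $48bt$. Its law under $Q_0$ is therefore within $50bt=\frac1{16}$ of the uniform law on $S$.

View the output as a function $\Phi_S$ of the standardized noise vector of environment $0$. For $S\ne S'$, the functions $\Phi_S$ and $\Phi_{S'}$ disagree with standard Gaussian probability at least $\frac18$. As in Dudley (1978), random sampling and a union bound give $s=\lceil16\log M\rceil\le2v+17$ noise vectors on which all $M$ functions have distinct restrictions.

**Step III: counting the classifiers.** Let $R=\binom{\ell+d}{d}$. Treat the coefficients, means, standard deviations, inverse variances and log-normalizers as at most $2mR^2$ free variables. At a fixed noise vector, $\log(q_u/q_0)$ is a polynomial in these variables, of degree at most $2(d+1)^\ell+1\le3R^R$. The restriction of $\Phi_S$ to the $s$ vectors is determined by the signs of at most $2bms$ such polynomials, shifted by constants.

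Any $p$ real polynomials of degree at most $k$ in $W$ variables have at most $(8ekp)^W$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995). Thus

$$
\frac v8\le2mR^2\log\big(48e\,R^R\,bm\,(2v+17)\big),
$$

which implies $v\le Cm^4R^8\log^2b$. Since $v\ge\frac13(b/4)^{m/4}$, we get $b\le CR^{32/m}\log^4b$, and hence $b\le CR^{64/m}$.

Taking $b$ to be the first integer above both this bound and $16$ gives a contradiction. Therefore $\mathcal E_d(G,m)\ge cR^{-128/m}$.

For fixed $d$ we have $R\le(\ell+1)^d$, so the error stays away from zero along any subsequence on which $m/\log\ell$ does. Together with part (a), this proves the last assertion. ∎
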